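# The partition function of the ICA model on a sphere, and when it can be computed

Claude

*Autonomous unpublished manuscript*

## Abstract

The model of independent component analysis (ICA) is normalized by a determinant. When the data are rescaled to a fixed norm, as is done for image patches, the model is restricted to a sphere and the determinant no longer applies. We ask whether this single constraint makes normalization computationally hard. For symmetric log-concave sources, there is a sharp threshold at the root mean square norm of the unconstrained model. On smaller spheres, the partition function can be approximated to any relative accuracy in polynomial time. On larger spheres, even a very crude approximation is NP-hard, for every source distribution except the Gaussian. In dimension $n$, the transition has relative width $n^{-1/2+o(1)}$. For well-conditioned mixing matrices, we find a second threshold, set by the tails of the sources. Light tails remain hard on large spheres, whereas Laplacian, logistic and other sparse sources become tractable because a few features take up the excess norm.

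**Keywords:** Unnormalized models, partition function, independent component analysis, computational complexity, sparseness

## 1. Introduction

Our subject is the normalization of the ICA model. In this model, an observation is $\mathbf{A}\mathbf{s}$, where $\mathbf{A}$ is an invertible $n\times n$ matrix and the sources $s_1,\dots,s_n$ are independent with density $p=\exp f$. Let $\mathbf{w}_k^T$ be the rows of $\mathbf{W}=\mathbf{A}^{-1}$. The function

$$p^0(\mathbf{x};\mathbf{W})=\exp\Big(\sum_{k=1}^n f(\mathbf{w}_k^T\mathbf{x})\Big) \tag{1}$$

then integrates over $\mathbb{R}^n$ to $1/|\det\mathbf{W}|$.

Gutmann and Hyvärinen (2012, Section 5) fit this model, with Laplacian sources, to image patches that were rescaled to lie on a sphere.[^1] The partition function is then the surface integral

$$Z(\mathbf{W},r)=\int_{\|\mathbf{x}\|=r}p^0(\mathbf{x};\mathbf{W})\,\mathrm{d}\sigma(\mathbf{x}). \tag{2}$$

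They point out that the determinant formula is lost, and they estimate the normalizing constant as a free parameter by noise-contrastive estimation. Losing a formula is, however, not the same as losing tractability. The sources are still independent, apart from one scalar constraint. Is Eq. (2) really hard to compute?

Special cases have been studied. Gaussian sources give the Bingham distribution, for which Ge et al. (2021) have an efficient sampler. For orthogonal $\mathbf{W}$, the constraint fixes a sum of independent variables. If these have heavy tails, a large sum is due to one large term (Nagaev, 1969; see Chatterjee, 2017, for a spherical example), and simulation methods exploit this (Asmussen and Kroese, 2006). For uniform sources, deciding whether $Z>0$ amounts to maximizing the norm over a parallelotope, which is NP-hard (Bodlaender et al., 1990). That observation concerns the edge of a bounded support. It says nothing about Laplacian sources or spheres of typical size. We know of no earlier result on the complexity of Eq. (2) for general sources and mixing matrices.

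In this paper, we show that the answer is governed by the ratio

$$\rho=\frac{r^2}{\mathrm{E}\|\mathbf{A}\mathbf{s}\|^2}, \tag{3}$$

and, when $\mathbf{W}$ is well conditioned, by the tails of the sources. Table 1 shows the results for the generalized Gaussian family.

| Sources | $\rho\le1$ | Fixed $\rho>1$, arbitrary $\mathbf{W}$ | Fixed $\rho>1$, bounded condition number |
|---|---|---|---|
| $1\le\alpha<2$ | tractable | NP-hard | tractable |
| $\alpha=2$ | tractable | tractable | tractable |
| $\alpha>2$ | tractable | NP-hard | NP-hard for large $\rho$ |

Table 1: Complexity of approximating $Z$ when $f(u)=-\lambda|u|^\alpha+\text{constant}$.

Section 2 defines the problem and establishes the threshold at $\rho=1$. Section 3 treats well-conditioned matrices, and Section 4 concludes. The theorems are proved in the appendix.

[^1]: Their preprocessing also sets the sum of the coordinates to zero. We consider the norm constraint alone.

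## 2. A threshold in the radius

Subsection 2.1 fixes the assumptions. Subsections 2.2 and 2.3 treat the two sides of the threshold.

### 2.1 Definition of the problem

Throughout, $p$ is a fixed density which is even, log-concave and of unit variance. The Laplacian and logistic densities are examples. We thus have $\mathrm{E}\|\mathbf{A}\mathbf{s}\|^2=\|\mathbf{A}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. An instance consists of a rational invertible matrix $\mathbf{W}$ and a rational $\rho>0$, which determines $r$ by Eq. (3).

We call a class of instances *tractable* if a randomized algorithm returns $Z$ to relative error $\epsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$. Evaluating $p$, its distribution function or its quantile function counts as one step.

The value $\rho=1$ arises naturally. If data on the sphere have white feature outputs, so that $\mathrm{E}[\mathbf{W}\mathbf{x}\mathbf{x}^T\mathbf{W}^T]=\mathbf{I}$, then $r^2=\mathrm{E}\|\mathbf{x}\|^2=\|\mathbf{A}\|_F^2$.

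### 2.2 Small spheres

**Theorem 1 (Small spheres)** *There is a constant $c>0$ such that the instances with $\rho\le1+c/\sqrt n$ are tractable.*

Section A.2 contains the proof. The model is log-concave on the ball of radius $r$, so it can be integrated and sampled there. We project the samples radially onto the sphere and show that the importance weights are not too small. Passing from a convex body to its boundary is also how surface areas are approximated (Dyer et al., 1998).

**Corollary 2** *For Gaussian sources, all instances are tractable.*

**Proof** Replacing the precision matrix $\mathbf{W}^T\mathbf{W}$ by $\mathbf{W}^T\mathbf{W}-\beta\mathbf{I}$ multiplies $Z$ by $\exp(\beta r^2/2)$. Choose $\beta$ so that the smallest eigenvalue of the new matrix lies in $[r^{-2}/2,r^{-2}]$. The new model has $\rho\le1$, and the algorithm of Theorem 1 applies. ■

### 2.3 Large spheres

The next theorem shows that Theorem 1 and Corollary 2 are essentially the best possible.

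**Theorem 3 (Large spheres)** *Let $p$ be non-Gaussian and let $0<\gamma<1/2$. Let $\rho_n$ be a bounded rational sequence, computable in time polynomial in $n$, with $\rho_n\ge1+n^{-1/2+\gamma}$ for large $n$. There is a $c>0$ such that approximating $Z$ within a factor $\exp(n^c)$ is NP-hard for the instances with $\rho=\rho_n$. This holds even if the condition number of $\mathbf{W}$ is bounded by a polynomial in $n$.*

In particular, every fixed $\rho>1$ is hard. The proof, in Section A.3, uses only the first nonzero cumulant of $p$ beyond the variance. We add up many sources in a space of low dimension. The sum is nearly an isotropic Gaussian, and that cumulant decides in which direction an unusually large norm is most likely to occur. We arrange that finding this direction solves the clique problem. The encoding of cliques by polynomials on a sphere goes back to Motzkin and Straus (1965) and Nesterov (2003). Maximizing a sum of fourth powers on a sphere is also known to be hard (Barak et al., 2012). What we add is a way to read such a maximum from Eq. (2), for a cumulant of any order and sign, at a radius barely above the typical one.

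The two theorems locate the transition in a window of width $n^{-1/2+o(1)}$. Galanis et al. (2026) found a window of the same width for a different problem, the spectral threshold of dense Ising models. Our results also characterize the Gaussian distribution computationally.

**Corollary 4** *If $\mathrm{NP}\neq\mathrm{RP}$, the Gaussian is the only even log-concave source density for which all instances are tractable.*

## 3. Well-conditioned mixing matrices

The matrices in the proof of Theorem 3 have growing condition numbers, whereas features learned from whitened data are often close to orthogonal. In this section, the condition number is at most a constant $\kappa$. Subsection 3.1 treats sparse sources and Subsection 3.2 light-tailed ones.

### 3.1 Sparse sources

**Theorem 5 (Sparse sources)** *Fix $\kappa\ge1$ and $1<\rho_0\le\rho_1$. Assume, for some $\lambda>0$, that*

*(a) $f(u)+\lambda|u|$ is bounded, or*

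*(b) $f(u)=-\lambda|u|^\alpha+\text{constant}$, with $1<\alpha<2$.*

*Then the instances with condition number at most $\kappa$ and $\rho_0\le\rho\le\rho_1$ are tractable.*

The proof is in Section A.4. Condition (a) covers the Laplacian and logistic densities. Plain Monte Carlo fails in this regime, because the unconstrained model reaches the sphere with stretched-exponentially small probability.

In case (a), we show that the principle of one large term survives non-orthogonal mixing, with only a logarithmic error. Let $\mathbf{a}_k$ denote the columns of $\mathbf{A}$.

**Corollary 6** *In case (a) of Theorem 5, a sample $\mathbf{x}$ from the model on the sphere satisfies, with probability at least $1-1/n$,*

$$\max_k|\mathbf{w}_k^T\mathbf{x}|\ \ge\ \frac{(r^2-\|\mathbf{A}\|_F^2)^{1/2}}{\max_k\|\mathbf{a}_k\|}-O(\ln n).$$

One feature thus accounts for essentially all of the excess norm, and the algorithm conditions on this event.

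In case (b), several features may share the excess. We multiply the model by $\exp(\beta\|\mathbf{x}\|^2)$, which is constant on the sphere. There is a value of $\beta$ large enough to move mass out to the sphere, yet small enough to preserve log-concavity once a bounded number of large sources are approximately fixed. Enumerating a few directions and sampling the rest is also the strategy of Koehler et al. (2022) for Ising models. There the directions are fixed by the interaction matrix, while here they vary with the sample.

### 3.2 Light-tailed sources

With lighter tails than the Gaussian, the excess is spread over all sources. Their signs then form a combinatorial problem.

**Theorem 7 (Light-tailed sources)** *Let $f(u)=-\lambda|u|^\alpha+\text{constant}$ with $\alpha>2$, and let $\kappa>1$. For every sufficiently large fixed $\rho$, approximating $Z$ within a factor $e^n$ is NP-hard for the instances with condition number at most $\kappa$.*

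The proof is in Section A.5. It uses the familiar fact that the $\ell_\alpha$ ball favors sign vectors (see, for example, Bhaskara and Vijayaraghavan, 2011). Note that $\kappa$ may be arbitrarily close to one.

## 4. Conclusions

We asked whether a norm constraint makes the ICA model hard to normalize. It does, for every non-Gaussian even log-concave source density, as soon as the sphere is slightly larger than the model would choose by itself. White feature outputs place the model exactly at the threshold, on the tractable side. Beyond it, sparse sources with well-conditioned features are still tractable. For such features, the Laplacian model of Gutmann and Hyvärinen (2012) has a likelihood that can be approximated in polynomial time at every fixed $\rho$.

The results have limits. The hardness theorems are worst-case statements about computing $Z$ from the parameters, so they do not cover estimators that also receive data from the model. The degree of the polynomial in Theorem 5 depends on $p$, $\kappa$, $\rho_0$ and $\rho_1$, and we make no claim about practical speed. That theorem also leaves open the case where $\rho$ tends slowly to one. Finally, learned spline nonlinearities need not be concave, in which case they fall outside our assumptions.

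## Appendix A. Proofs of the theorems

### A.1 Preliminaries

We write $p(\mathbf{s})=\prod_kp(s_k)$ and

$$\mathbf{M}=\mathbf{A}^T\mathbf{A},\qquad Q=Q(\mathbf{s})=\mathbf{s}^T\mathbf{M}\mathbf{s},\qquad F(t)=P(Q\le t^2),\qquad \varphi(t)=|\det\mathbf{W}|\,Z(\mathbf{W},t).$$

The function $\varphi$ is the density of $\|\mathbf{A}\mathbf{s}\|$, and approximating $Z$ is equivalent to approximating $\varphi(r)$. Since $p(\mathbf{s})$ is nonincreasing along rays from the origin, $\varphi(t)/t^{n-1}$ is nonincreasing.

The positive constants $c$ and $C$ may change from line to line. They, and the polynomial bounds $\mathrm{poly}(n)$, depend only on $p$ and on the constants fixed in the theorem being proved. We use that log-concave densities have exponentially decaying tails, and the following published results.

1. $F$ is log-concave (Prékopa, 1973).
2. $1-F(3r)\le(1-F(r))^2/F(r)$ (Borell, 1974).
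3. For each $b<1$ there is a $C_b$ such that $F(t)\le b$ implies $F(\theta t)\le C_b\theta F(t)$ for $0\le\theta\le1$ (Latała, 1999).
4. Every polynomial $Y$ of degree two in $\mathbf{s}$ satisfies $\mathrm{E}Y^4\le C(\mathrm{E}Y^2)^2$ (Carbery and Wright, 2001).
5. Let $g$ be a log-concave function that we can evaluate. Suppose that $g\ge\frac12\max g$ on a known ball of radius $R_0$, and that the root mean square distance from its center under $g/\int g$ is at most $R_1$. Then $\int g$ can be estimated to relative error $\epsilon$, and $g/\int g$ sampled to total variation error $\epsilon$, in time polynomial in $n$, $1/\epsilon$ and $\ln(R_1/R_0)$ (Lovász and Vempala, 2006).
6. Let $\mathbf{v}$ have independent centered coordinates bounded by $\ell$, and let $\mathbf{v}'$ be an independent copy. If $\mathbf{B}$ has zero diagonal, then $\mathrm{E}\exp(\mathbf{v}^T\mathbf{B}\mathbf{v})\le\mathrm{E}\exp(4\mathbf{v}^T\mathbf{B}\mathbf{v}')$. Moreover,
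$$P\big(Q(\mathbf{v})\ge \mathrm{E}Q(\mathbf{v})+y\big)\le2\exp\Big(-c\min\Big\{\frac{y^2}{\ell^4\|\mathbf{M}\|_F^2},\frac{y}{\ell^2\|\mathbf{M}\|}\Big\}\Big)$$
(Vershynin, 2018, Theorems 6.1.1 and 6.2.1).

For $0<Q(\mathbf{s})\le r^2$, define the radial projection and its weight by

$$\mathbf{s}^*=r\,\mathbf{s}/\|\mathbf{A}\mathbf{s}\|,\qquad w(\mathbf{s})=p(\mathbf{s}^*)/p(\mathbf{s})\in[0,1],$$

with $0/0=0$.

**Lemma 8** *For $R>r$ and $0<\eta\le1$,*

$$\varphi(r)\ge\frac{F(r)}{R-r}\ln\frac{F(R)}{F(r)}, \tag{4}$$

$$\varphi(r)=\frac{n\,\mathrm{E}\big[w(\mathbf{s});\,(1-\eta)^2r^2\le Q\le r^2\big]}{r\,(1-(1-\eta)^n)}\ \le\ \frac{n}{\eta r}P\big(Q\ge(1-\eta)^2r^2\big). \tag{5}$$

*If $P(Q\ge r^2)\le1/4$, then also*

$$\varphi(r)\ge P(Q\ge r^2)/(4r). \tag{6}$$

**Proof** By the monotonicity of $\varphi(t)/t^{n-1}$, the value $\varphi(r)$ is at least the right derivative of $F$ at $r$. Fact 1 now gives Eq. (4).

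In polar coordinates, the expectation in Eq. (5) equals $\varphi(r)\int_{(1-\eta)r}^r(t/r)^{n-1}\mathrm{d}t$. This proves the identity. The inequality follows from $w\le1$ and $1-(1-\eta)^n\ge\eta$.

Let $q=1-F(r)\le1/4$. Fact 2 gives $F(3r)-F(r)\ge2q/3$, and hence $\ln(F(3r)/F(r))\ge2q/3$. Eq. (6) follows from Eq. (4) with $R=3r$. ■

### A.2 Proof of Theorem 1 (small spheres)

#### A.2.1 Lemma

**Lemma 9** *There is a $c>0$ such that $\rho\le1+c/\sqrt n$ implies $r\varphi(r)\ge cF(r)$.*

**Proof** Put $Y=Q-\mathrm{E}Q$. The diagonal and off-diagonal parts of $Q$ are uncorrelated, so

$$\mathrm{E}Y^2\ge\operatorname{Var}(s_1^2)\sum_kM_{kk}^2\ge c\,(\mathrm{E}Q)^2/n.$$

By Fact 4 and Hölder's inequality, $\mathrm{E}Y_+=\frac12\mathrm{E}|Y|\ge c(\mathrm{E}Y^2)^{1/2}$. The Paley–Zygmund inequality for $Y_+$ then gives $P(Y\ge c_1\mathrm{E}Q/\sqrt n)\ge c_1$ for some $c_1\in(0,1)$. Hence $F(r)\le1-c_1$ when $\rho\le1+c_1/\sqrt n$.

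Let $b=1-c_1/2$ and $R=2\max(1,C_b)\,r$. If $F(R)\le b$, Fact 3 gives $F(R)\ge2F(r)$. Otherwise $F(R)/F(r)\ge b/(1-c_1)>1$. In both cases, Eq. (4) proves the claim. ■

#### A.2.2 Proof of the theorem

**Proof** Eq. (5) with $\eta=1$ reads

$$\varphi(r)=\frac nr\,F(r)\,\mathrm{E}[w(\mathbf{s})\mid Q\le r^2].$$

The function $p(\mathbf{s})\mathbf{1}\{Q\le r^2\}$ is log-concave with its maximum at the origin. Fact 5 applies, with $\ln(R_1/R_0)$ polynomial in the input length. It provides an estimate of $F(r)$ and samples from the conditional distribution. The weight $w$ lies in $[0,1]$, and its conditional mean is at least $c/n$ by Lemma 9. Averaging over $O(n/\epsilon^2)$ sufficiently accurate samples therefore gives relative error $\epsilon$. ■

### A.3 Proof of Theorem 3 (large spheres)

The function $K(\theta)=\ln\mathrm{E}\exp(\theta s_1)$ is even and analytic near zero. As $p$ is not Gaussian,

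$$K(\theta)=\theta^2/2+c_d\theta^d+O(\theta^{d+2}) \tag{7}$$

for some even $d\ge4$ and some $c_d\ne0$. Let $G$ be a graph with $k$ vertices, edge set $\mathcal{E}$ and clique number $\omega$. We may assume that $k$ is large. By Motzkin and Straus (1965), the polynomial $H(\mathbf{u})=\sum_{\{i,j\}\in\mathcal{E}}u_i^2u_j^2$ has maximum $(1-1/\omega)/2$ on the unit sphere of $\mathbb{R}^k$.

#### A.3.1 Lemmata

**Lemma 10** *In polynomial time, one can list $N_0$ rational vectors $\mathbf{z}\in\mathbb{R}^k$ of norm $O(\sqrt k)$ such that, for all unit vectors $\mathbf{u}$, the averages over the list satisfy*

$$\operatorname{avg}(\mathbf{z}^T\mathbf{u})^2=1,\qquad \operatorname{avg}(\mathbf{z}^T\mathbf{u})^d=(d-1)!!+\operatorname{sign}(c_d)\,b\,H(\mathbf{u}).$$

*The numbers $N_0$ and $b$ depend on $G$ only through $k$, and $ck^{-2}\le b\le1$.*

**Proof** The vector of the first $d+2$ moments of a standard Gaussian lies in the convex hull of the points $(x,\dots,x^{d+2})$ with $x$ rational. Otherwise, separation would give a nonconstant nonnegative polynomial whose Gaussian mean is not positive. Some distribution on finitely many rationals therefore has these moments. Its weights solve a rational system of linear inequalities, so they can be chosen rational. Fix such a distribution.

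It is the image of the uniform distribution on a fixed finite set, which we write as a product of fields of prime order. Evaluate random polynomials of degree at most $d+1$ at $k$ points of extensions of these fields (Joffe, 1974). This yields a list $\Omega$ of polynomially many vectors whose coordinates are $(d+2)$-wise independent and follow the fixed distribution.

Let $\Phi(\mathbf{z})=\sum_{\{i,j\}\in\mathcal{E}}(z_i^2-1)(z_j^2-1)$. For $m\le d$, the averages of $(\mathbf{z}^T\mathbf{u})^m$ and $(\mathbf{z}^T\mathbf{u})^m\Phi(\mathbf{z})$ over $\Omega$ equal the corresponding Gaussian expectations. By Gaussian integration by parts, the second average is zero for $m=0,2$. For $m=d$ it is $C_dH(\mathbf{u})$, where $C_d=d(d-1)(d-2)(d-3)(d-5)!!$.

Choose a fixed positive integer $q$ such that $q\Phi$ is integer-valued, and an integer $B=O(k^2)$, depending only on $k$, with $B\ge q\max(|\Phi|,C_d)$. List each $\mathbf{z}\in\Omega$ exactly $B+\operatorname{sign}(c_d)q\Phi(\mathbf{z})$ times. The claims hold with $N_0=B|\Omega|$ and $b=qC_d/B$. ■

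We now set

$$t_0=k^{-d},\qquad N=\big(N_0k^{2d^2+12}\big)^2,\qquad D=Nt_0^dk^{-5}\ge kN^{3/4}.$$

Let $\mathbf{C}$ be the $k\times N$ matrix whose columns repeat the list $N/N_0$ times. Let $\mathbf{s}_0$ consist of $N$ sources, and put

$$g_G=c_d(d-1)!!+|c_d|\,b\,(1-1/\omega)/2.$$

**Lemma 11** *For $t_0/2\le t\le2t_0$,*

$$\ln P(\|\mathbf{C}\mathbf{s}_0\|\ge Nt)=-N\big(t^2/2-g_Gt^d\big)+O(D).$$

**Proof** For a unit vector $\mathbf{u}$, the cumulant generating function of $\mathbf{u}^T\mathbf{C}\mathbf{s}_0$ is $N\psi$, with $\psi(\theta)=\operatorname{avg}K(\theta\mathbf{z}^T\mathbf{u})$. Note that $t_0^2k^{d/2+1}\le k^{-5}$. For $0\le\theta\le4t_0$, Eq. (7) and Lemma 10 therefore give

$$\psi(\theta)=\theta^2/2+g(\mathbf{u})\theta^d+O(t_0^dk^{-5}),\qquad \psi'(\theta)=\theta\,(1+O(k^{-5})),\qquad\psi''(\theta)\le2.$$

Here $g(\mathbf{u})=c_d(d-1)!!+|c_d|bH(\mathbf{u})$ is bounded and has maximum $g_G$.

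For the upper bound, take a $1/N$-net of the unit sphere with at most $(3N)^k$ points. If $\|\mathbf{C}\mathbf{s}_0\|\ge Nt$, then $\mathbf{u}^T\mathbf{C}\mathbf{s}_0\ge(N-1)t$ for some $\mathbf{u}$ in the net. Chernoff's bound with $\theta=t$ and a union bound give the claim, since $k\ln(3N)=O(D)$.

For the lower bound, let $\mathbf{u}$ maximize $g$ and choose $\theta$ with $\psi'(\theta)=t+2/\sqrt N$. Then $\theta=t(1+O(k^{-5}))$. Under the exponential tilt with parameter $\theta$, Chebyshev's inequality places $\mathbf{u}^T\mathbf{C}\mathbf{s}_0$ in $[Nt,Nt+4\sqrt N]$ with probability at least $1/2$. Undoing the tilt, we get

$$\ln P(\mathbf{u}^T\mathbf{C}\mathbf{s}_0\ge Nt)\ge-N\big(\theta t-\psi(\theta)\big)-4\theta\sqrt N-\ln2.$$

Finally, $\theta t-\theta^2/2\le t^2/2$ and $\theta^d=t^d+O(t_0^dk^{-5})$. ■

#### A.3.2 Proof of the theorem

**Proof** Since $\mathbf{C}\mathbf{C}^T=N\mathbf{I}$, the matrix $\boldsymbol{\Pi}=\mathbf{C}^T\mathbf{C}/N$ is a rational orthogonal projection of rank $k$. Put $n=N^{\lceil6/\gamma\rceil}$ and $\delta=\rho_n-1$, and define

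$$\mathbf{A}=\operatorname{diag}\big(\sqrt N\,\boldsymbol{\Pi}+N^{-2}(\mathbf{I}-\boldsymbol{\Pi}),\ a\,\mathbf{I}_{n-N}\big).$$

With $r^2=\rho_n\|\mathbf{A}\|_F^2$, we have

$$r^2-a^2(n-N)=\delta a^2(n-N)+\rho_n\big(Nk+(N-k)N^{-4}\big).$$

Choose a rational $a>0$ that makes this equal to $(Nt_0)^2+O(1)$. Then $a^2$ is of order $(Nt_0)^2/(\delta n)$. The matrix $\mathbf{A}$ is rational, its condition number is $\mathrm{poly}(n)$, and $1\le r\le\mathrm{poly}(n)$.

Split the sources as $(\mathbf{s}_0,\mathbf{s}_1)$. Then $Q=\|\mathbf{C}\mathbf{s}_0\|^2+a^2(n-N)+R$, where

$$R=N^{-4}\|(\mathbf{I}-\boldsymbol{\Pi})\mathbf{s}_0\|^2+a^2\big(\|\mathbf{s}_1\|^2-(n-N)\big).$$

We claim that $P(|R|>N)=O(e^{-N})$. The first term exceeds one only if some source exceeds $N^{3/2}$ in modulus, which has probability $O(e^{-N})$. For the second term, truncate the sources at $N^2$. This changes the sum with probability $O(e^{-N})$, and changes its mean by at most one. The required deviation of the sum is $(N-1)/a^2\ge cn^{1/2+\gamma}/N$. By Hoeffding's inequality, its probability is at most $2\exp(-cn^{2\gamma}/N^{10})=O(e^{-N})$. This proves the claim.

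Changing $(Nt)^2$ by $O(N)$ changes the main term in Lemma 11 by $O(1)$. The probability in that lemma is much larger than $e^{-N}$, and it tends to zero. Eq. (6), together with Eq. (5) for $\eta=r^{-2}$, thus gives

$$\ln\varphi(r)=-N\big(t_0^2/2-g_Gt_0^d\big)+O(D). \tag{8}$$

To decide whether $\omega\ge\omega_0$, apply the same construction to the graph $G_0$ on $k$ vertices that consists of an $\omega_0$-clique and isolated vertices. If $\omega\ge\omega_0$, then $g_G\ge g_{G_0}$. Otherwise $g_G\le g_{G_0}-ck^{-4}$. By Eq. (8), the value of $\ln\varphi(r)$ for $G$ minus that for $G_0$ is at least $-O(D)$ in the first case and at most $-ckD$ in the second. For large $k$, estimates with additive error $\sqrt N$ tell these cases apart. As $\sqrt N$ is a fixed power of $n$, the theorem follows. ■

### A.4 Proof of Theorem 5 (sparse sources)

We may rescale $\mathbf{A}$ and $r$ together, so that the eigenvalues of $\mathbf{M}$ lie between two positive constants. Then $r^2$ and the excess $\Delta=r^2-\mathrm{E}Q$ are both of order $n$, and $\operatorname{Var}Q=O(n)$. We assume that $n$ is large, since plain Monte Carlo in Eq. (5) handles bounded $n$.

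Let $S=\{r^2-1\le Q\le r^2\}$. By Eq. (5), the quantity

$$J=\mathrm{E}[w(\mathbf{s});S]\ge\varphi(r)/\mathrm{poly}(n) \tag{9}$$

is a known multiple of $\varphi(r)$. It suffices to estimate $J$.

#### A.4.1 Lemmata

In case (a), we rescale the sources so that $\lambda=1$, and rescale $\mathbf{A}$ so that $\max_kM_{kk}=1$. We write $T=\sqrt\Delta$.

**Lemma 12** *In case (a), $\varphi(r)\ge e^{-T}/\mathrm{poly}(n)$. Moreover, there is a constant $\eta>0$ such that, for $0\le L\le T$,*

$$P\big(Q\ge r^2-1,\ \|\mathbf{s}\|_\infty\le T-L\big)\le\mathrm{poly}(n)\,e^{-T-\eta L}. \tag{10}$$

**Proof** Take $j$ with $M_{jj}=1$ and write $Q=s_j^2+2s_jB+Q'$, where $B$ and $Q'$ do not involve $s_j$. By Chebyshev's inequality, $|B|\le C$ and $Q'\ge\mathrm{E}Q-C\sqrt n$ hold together with probability at least $1/2$. On this event, $|s_j|\ge T+C'$ implies $Q\ge r^2$ if the constant $C'$ is large enough. Thus $P(Q\ge r^2)\ge ce^{-T}$. As this probability tends to zero, Eq. (6) proves the first claim.

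For the second claim, put $m=\kappa^{-2}$ and $\ell=(4/m)\ln n$. Split $\mathbf{s}=\mathbf{u}+\mathbf{v}$, with $u_k=s_k\mathbf{1}\{|s_k|>\ell\}$. Let $x=\|\mathbf{u}\|_\infty$ and $y=\|\mathbf{u}\|_1-x$. Since $\mathbf{M}\succeq m\mathbf{I}$, its off-diagonal entries are at most $1-m$ in modulus. Hence

$$\|\mathbf{A}\mathbf{u}\|^2\le(1-m)\|\mathbf{u}\|_1^2+m\|\mathbf{u}\|_2^2\le\|\mathbf{u}\|_1^2-my\|\mathbf{u}\|_1,$$

and so $\|\mathbf{A}\mathbf{u}\|\le x+(1-m/2)y$.

Define $\xi=|\mathbf{u}^T\mathbf{M}\mathbf{v}|/\|\mathbf{A}\mathbf{u}\|$, with $\xi=0$ if $\mathbf{u}=\mathbf{0}$, and $\zeta=(Q(\mathbf{v})-\mathrm{E}Q(\mathbf{s})+1)_+/T$. If $Q(\mathbf{s})\ge r^2-1$, then $(\|\mathbf{A}\mathbf{u}\|+\xi)^2\ge T(T-\zeta)$. It follows that

$$x+(1-m/2)y+\xi+\zeta\ge T. \tag{11}$$

We next show that

$$\mathrm{E}\big[e^{2(\xi+\zeta)}\mid\mathbf{u}\big]\le\mathrm{poly}(n). \tag{12}$$

Given $\mathbf{u}$, the $v_k$ are independent, symmetric and bounded by $\ell$. Their even moments do not exceed those of $s_k$. They satisfy $\mathrm{E}e^{\theta v_k}\le\exp(C\ell\theta^2)$ for all $\theta$: use the exponential tail if $|\theta|\le1/2$, and the bound $\ell$ otherwise. As $\xi$ is the modulus of a linear form in $\mathbf{v}$ whose coefficient vector has bounded norm, $\mathrm{E}[e^{4\xi}\mid\mathbf{u}]\le2e^{C\ell}=\mathrm{poly}(n)$.

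For $\zeta$, note that $\mathrm{E}[Q(\mathbf{v})\mid\mathbf{u}]\le\mathrm{E}Q(\mathbf{s})$, and put $\beta=8/T=O(n^{-1/2})$. Because $\beta\ell^2\le1$, the centered diagonal part of $Q(\mathbf{v})$ has moment generating function at most $\exp(C\beta^2n)=O(1)$ at $\beta$. For the off-diagonal part $\mathbf{M}^\circ$ of $\mathbf{M}$, Fact 6 gives, conditionally on $\mathbf{u}$,

$$\mathrm{E}e^{\beta\mathbf{v}^T\mathbf{M}^\circ\mathbf{v}}\le\mathrm{E}e^{4\beta\mathbf{v}^T\mathbf{M}^\circ\mathbf{v}'}\le\mathrm{E}e^{C\ell\beta^2\|\mathbf{v}\|^2}\le e^{C'\ell\beta^2n}=\mathrm{poly}(n).$$

The last inequality uses $C\ell^3\beta^2\le1$. Two applications of the Cauchy–Schwarz inequality now give Eq. (12).

Let $\eta=m/8$, so that $(1+\eta)(1-m/2)\le1-m/4$. Multiply Eq. (11) by $1+\eta$, exponentiate, and apply Markov's inequality and Eq. (12). Summing over the position $j$ of the largest $|u_j|$, we bound the probability in Eq. (10) by

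$$\mathrm{poly}(n)\,e^{-(1+\eta)T}\sum_j\mathrm{E}\big[e^{(1+\eta)|u_j|};|u_j|\le T-L\big]\prod_{k\ne j}\mathrm{E}e^{(1-m/4)|u_k|}.$$

The first expectation is $O(e^{\eta(T-L)})$. The product is at most $(1+Ce^{-m\ell/4})^n=O(1)$. This proves Eq. (10). ■

In case (b), we rescale so that $\mathbf{I}\preceq\mathbf{M}\preceq\kappa^2\mathbf{I}$. Then $r^2\ge n$, and $\|\mathbf{s}\|\le r$ whenever $Q\le r^2$. Define

$$\pi(\mathbf{s})=p(\mathbf{s})\exp\big(\beta(Q-r^2)-(1+\beta)(Q-r^2)_+\big).$$

**Lemma 13** *In case (b), there is a constant $C_*$ such that $\beta=C_*n^{\alpha/2-1}$ gives $\int\pi\le\mathrm{poly}(n)\,\varphi(r)$.*

**Proof** For $t\ge r$, we have $\varphi(t)\le\varphi(r)(t/r)^n\le\varphi(r)e^{(t^2-r^2)/2}$. The region $Q>r^2$ therefore contributes at most $\varphi(r)$.

We bound the rest by moving points to the surface $Q=r^2$. Fix a coordinate $j$. Parameterizing the surface by the other coordinates $\mathbf{s}_{-j}$ gives

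$$\varphi(r)=\int\sum_{\mathbf{s}'}\frac{r\,p(\mathbf{s}')}{|(\mathbf{M}\mathbf{s}')_j|}\,\mathrm{d}\mathbf{s}_{-j}\ \ge\ \frac1\kappa\int\sum_{\mathbf{s}'}p(\mathbf{s}')\,\mathrm{d}\mathbf{s}_{-j},$$

where the sum runs over the at most two surface points with these coordinates. Given $\mathbf{s}$ with $Q\le r^2$, change $s_j$ in the direction of the sign of $(\mathbf{M}\mathbf{s})_j$ until a surface point $\mathbf{s}'$ is reached. As $|s_j|\le r$, we obtain

$$\int_{Q\le r^2}p(\mathbf{s}')\,\mathrm{d}\mathbf{s}\le2r\kappa\,\varphi(r). \tag{13}$$

The distance $h$ moved satisfies

$$r^2-Q=2h|(\mathbf{M}\mathbf{s})_j|+M_{jj}h^2,\qquad p(\mathbf{s})\le p(\mathbf{s}')\exp\big(Cn^{(\alpha-1)/2}h\big). \tag{14}$$

Since $h\le r$, and $F(r)\ge1-1/\rho_0$ by Markov's inequality, these equations already show that

$$\varphi(r)\ge\exp(-C_1n^{\alpha/2}). \tag{15}$$

We claim that, for some constant $c_2>0$, the set

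$$U=\big\{r^2-\Delta/2\le Q\le r^2,\ \|\mathbf{M}\mathbf{s}\|_\infty<c_2\sqrt n\big\}$$

has probability $O(\varphi(r))$. Split $\mathbf{s}=\mathbf{u}+\mathbf{v}$ as before, now at $\ell=\ln^2n$. With $\alpha'=\alpha/(\alpha-1)>2$,

$$Q(\mathbf{s})=Q(\mathbf{v})+2\mathbf{u}^T\mathbf{M}\mathbf{s}-Q(\mathbf{u})\le Q(\mathbf{v})+2\|\mathbf{u}\|_\alpha\|\mathbf{M}\mathbf{s}\|_{\alpha'}.$$

By Fact 6, $Q(\mathbf{v})>\mathrm{E}Q(\mathbf{s})+\Delta/4$ has probability at most $2\exp(-cn/\ell^4)$. Also, $\mathrm{E}\exp(\lambda\|\mathbf{u}\|_\alpha^\alpha/2)\le2$. For a large constant $C_3$, the event $\|\mathbf{u}\|_\alpha>C_3\sqrt n$ therefore has probability at most $2\exp(-C_1n^{\alpha/2})$. By Eq. (15), both probabilities are $O(\varphi(r))$.

Outside these two events, $r^2-\Delta/2\le Q\le r^2$ forces $\|\mathbf{M}\mathbf{s}\|_{\alpha'}\ge c\sqrt n$. Since $\|\mathbf{M}\mathbf{s}\|_2\le C\sqrt n$ and $\|\cdot\|_{\alpha'}^{\alpha'}\le\|\cdot\|_2^2\|\cdot\|_\infty^{\alpha'-2}$, it also forces $\|\mathbf{M}\mathbf{s}\|_\infty\ge c_2\sqrt n$ for a suitable $c_2$. This proves the claim. As $\pi\le p$, the set $U$ contributes $O(\varphi(r))$.

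Every remaining point has $r^2-Q\ge\Delta/2$ or $\|\mathbf{M}\mathbf{s}\|_\infty\ge c_2\sqrt n$. In either case, Eq. (14) gives $h\le C(r^2-Q)/\sqrt n$ for some $j$. For a large enough $C_*$, it follows that $\pi(\mathbf{s})\le p(\mathbf{s}')$. Summing Eq. (13) over $j$ completes the proof. ■

#### A.4.2 Proof of the theorem and of Corollary 6

**Proof** In case (a), take $L=\min\{T,C\ln(n/\epsilon)\}$ and let $V$ be the event $\|\mathbf{s}\|_\infty>T-L$. By Lemma 12 and Eq. (9), restricting the expectation $J$ to $V$ changes it by at most a fraction $\epsilon$ if $C$ is large. If $L=T$, nothing is lost.

Because the sources are independent, we can compute $P(V)$ and sample conditionally on $V$, by first drawing the index of the first large source. As $P(V)\le Cne^{-T+L}$, the conditional mean of $w\mathbf{1}_S\in[0,1]$ is at least $1/\mathrm{poly}(n/\epsilon)$. A sample average of polynomial size thus estimates $J$.

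For Corollary 6, the calculation behind Eq. (5) shows that $\mathbf{A}\mathbf{s}^*$ follows the model on the sphere when $\mathbf{s}$ has density $pw\mathbf{1}_S/J$. We also have $\|\mathbf{s}^*\|_\infty\ge\|\mathbf{s}\|_\infty$. By Lemma 12, the model probability of $\|\mathbf{W}\mathbf{x}\|_\infty\le T-L$ is therefore at most $\mathrm{poly}(n)e^{-\eta L}$. Taking $L=C\ln n$ and undoing the rescaling gives the corollary.

In case (b), take $\beta$ from Lemma 13. Since $-f''(u)=\lambda\alpha(\alpha-1)|u|^{\alpha-2}$, there is a $\tau=c\sqrt n$ such that $-f(u)-\beta\kappa^2u^2$ is convex on $[-\tau,\tau]$. Partition the real line into this central interval and intervals of length one. A point with $Q\le r^2$ has at most $r^2/\tau^2=O(1)$ coordinates outside the central interval. Polynomially many product boxes, each with $O(1)$ noncentral factors, therefore cover $S$.

Consider one box, with center $\mathbf{b}$ and noncentral coordinates $I$. On this box, define

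$$\tilde\pi(\mathbf{s})=\pi(\mathbf{s})\exp\Big(-\beta\kappa^2\sum_{k\in I}(s_k-b_k)^2\Big).$$

Up to an affine function, $-\ln\tilde\pi$ equals

$$\sum_{k\notin I}\big(-f(s_k)-\beta\kappa^2s_k^2\big)-\sum_{k\in I}f(s_k)+\beta\big(\kappa^2\|\mathbf{s}\|^2-Q\big)+(1+\beta)(Q-r^2)_+.$$

Each term is convex on the box and has a polynomially bounded Lipschitz constant. Convex optimization supplies the starting ball for Fact 5. Set $\tilde\pi=0$ outside the boxes. Treating the boxes one by one, we can estimate $\int\tilde\pi$ and sample from $\tilde\pi/\int\tilde\pi$ in polynomial time.

We have $\tilde\pi\le\pi$ everywhere. As $\beta\to0$, we also have $\tilde\pi\ge p/2$ on $S$. The importance weight $wp\mathbf{1}_S/\tilde\pi$ thus lies in $[0,2]$. Its mean is $J/\int\tilde\pi$, which is at least $1/\mathrm{poly}(n)$ by Lemma 13 and Eq. (9). A sample average of polynomial size again estimates $J$. ■

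### A.5 Proof of Theorem 7 (light-tailed sources)

Let $G$ be a cubic graph on $n$ vertices, with Laplacian matrix $\boldsymbol{\Lambda}$ and maximum cut size $\chi n$. Approximating $\chi$ within some fixed additive error is NP-hard (Alimonti and Kann, 2000). For a small rational constant $\theta>0$, put

$$\mathbf{A}=\mathbf{I}+\theta\boldsymbol{\Lambda},\qquad\mu=\max\big\{\|\mathbf{A}\mathbf{s}\|^2/n:\ \|\mathbf{s}\|_\alpha^\alpha\le n\big\}.$$

Since $\mathbf{0}\preceq\boldsymbol{\Lambda}\preceq6\mathbf{I}$, the condition number is at most $1+6\theta$, which we may assume is at most $\kappa$.

#### A.5.1 Lemma

**Lemma 14** *Uniformly in $G$, we have $\mu=1+8\theta\chi+O(\theta^2)$.*

**Proof** The sign vector of a maximum cut gives $\mu\ge1+8\theta\chi$. For the converse, there is a $c_0>0$ with

$$\tfrac2\alpha(x^\alpha-1)-(x^2-1)\ge c_0(x-1)^2\qquad\text{for }x\ge0.$$

Indeed, the left side is positive except for a nondegenerate double zero at one, and it grows faster than $x^2$. Let $\mathbf{s}$ be feasible, and let $h$ be its distance to the nearest sign vector. Summing the inequality over $x=|s_k|$ gives $\|\mathbf{s}\|^2\le n-c_0h^2$. Also, $\mathbf{s}^T\boldsymbol{\Lambda}\mathbf{s}\le4\chi n+12h\sqrt n$. Hence

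$$\|\mathbf{A}\mathbf{s}\|^2\le n-c_0h^2+8\theta\chi n+24\theta h\sqrt n+36\theta^2n\le n\,(1+8\theta\chi+C\theta^2).\qquad■$$

#### A.5.2 Proof of the theorem

**Proof** The number $a_0=\|\mathbf{A}\|_F^2/n=(1+3\theta)^2+3\theta^2$ does not depend on $G$. The minimum of $\lambda\|\mathbf{s}\|_\alpha^\alpha$ over $Q\ge r^2$ is

$$\Gamma=\lambda n\,(\rho a_0/\mu)^{\alpha/2}.$$

The random variable $\lambda\|\mathbf{s}\|_\alpha^\alpha$ has a gamma distribution with shape $n/\alpha$. For $0<\eta<1$, Chernoff's bound gives

$$P\big(Q\ge(1-\eta)^2r^2\big)\le\eta^{-n/\alpha}\exp\big(-(1-\eta)^{1+\alpha}\Gamma\big).$$

For a lower bound, let $\bar{\mathbf{s}}$ attain the minimum. Move each coordinate by an amount in $[0,1]$, in the direction of the sign of $(\mathbf{M}\bar{\mathbf{s}})_k$, choosing either direction if this is zero. The resulting unit cube lies in $\{Q\ge r^2\}$ by convexity of $Q$. On the cube, $\|\mathbf{s}\|_\alpha\le\|\bar{\mathbf{s}}\|_\alpha+n^{1/\alpha}$. Therefore

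$$P(Q\ge r^2)\ge p(0)^n\exp\Big(-\big(\Gamma^{1/\alpha}+(\lambda n)^{1/\alpha}\big)^\alpha\Big).$$

Apply Eq. (5) with $\eta=1/\rho$, and Eq. (6), which is valid for $\rho\ge4$ by Markov's inequality. They give $\ln\varphi(r)=-\Gamma(1+o(1))$ as $\rho\to\infty$, uniformly in $n$ and $G$. In the same limit, $n=o(\Gamma)$. An estimate of $\ln Z$ with additive error $n$ thus determines $\mu$ up to $o(1)$. By Lemma 14, it determines $\chi$ up to $O(\theta)+o(1)/\theta$. Choosing first $\theta$ small and then $\rho$ large makes this error smaller than any given constant, which proves the theorem. ■
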